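# A Sharp Bound for Second-Order Derivatives of Marginal Values in Two-Stage Stochastic Programming with α-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-stage stochastic programs with complete linear recourse and random right-hand side, we ask how large second-order directional derivatives of the marginal value can be in comparison with first-order ones. We assume that the distribution is α-concave with finite first moment and that the solution set is non-empty and bounded. Directions are given by relative densities bounded by one. We prove that the second-order Dini derivatives are at most $K$ times the largest first-order derivative, where $K$ depends on α alone, and we find the best $K$. It equals $2$ for $-2\le\alpha\le1$, in particular for log-concave distributions, and $\gamma(\gamma-1)/(2\gamma-4+2^{2-\gamma})$ for $\alpha=-\gamma<-2$. Strong convexity, smoothness and polyhedrality of the first stage are not needed.

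**Keywords.** Two-stage stochastic programs, directional derivatives of marginal values, α-concave measures, localization

**Mathematics Subject Classification:** 90C15, 90C31, 60E15

## 1 Introduction

We study the program

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(\chi)=\int_{\mathbb R^s}\tilde Q(z-\chi)\,\mu(dz),\tag{1.2}$$

$$\tilde Q(t)=\min\{q^\top y:Wy=t,\ y\ge0\}.\tag{1.3}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is non-empty, closed and convex, $A$ and $W$ are matrices with $s$ rows, and $\mu$ is a Borel probability measure on $\mathbb R^s$. The standing assumptions are

(A1) $\{Wy:y\ge0\}=\mathbb R^s$,

(A2) $M_D:=\{u:W^\top u\le q\}\neq\emptyset$,

(A3) $\int\|z\|\,\mu(dz)<\infty$.

Under them $\tilde Q$ is the support function of the polytope $M_D$, so it is convex and Lipschitz. We write $\varphi(Q)$ and $\psi(Q)$ for the optimal value and the solution set of (1.1) with $Q$ in place of $Q_\mu$.

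Dentcheva, Römisch and Schultz [7] investigated the derivatives

$$\varphi'(Q_\mu;v)=\lim_{t\to0+}\frac{\varphi(Q_\mu+tv)-\varphi(Q_\mu)}t,\qquad \varphi''(Q_\mu;v)=\lim_{t\to0+}\frac{\varphi(Q_\mu+tv)-\varphi(Q_\mu)-t\varphi'(Q_\mu;v)}{t^2}.$$

They computed $\varphi''$ when $g$ is quadratic, $C$ is polyhedral, and $Q_\mu$ is twice continuously differentiable and strongly convex near the optimal tender $\chi_*$. If $\kappa$ is the modulus of strong convexity and $v$ is smooth, their formula gives

$$|\varphi''(Q_\mu;v)|\le\|\nabla v(\chi_*)\|^2/(4\kappa).\tag{1.4}$$

Their Example 3.7 shows that the second-order quotient can be unbounded when strong convexity fails.

The present paper asks whether the *first* derivative can take over the role of $\kappa$. We consider perturbations that reweight $\mu$. Put

$$\mathcal A=\Big\{a\text{ measurable}:|a|\le1,\ \int a\,d\mu=0\Big\},\qquad v_a(\chi)=\int a(z)\tilde Q(z-\chi)\,\mu(dz).$$

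For $a\in\mathcal A$ and $|t|\le1$, the function $Q_\mu+tv_a$ is the expected recourse function of the probability measure $(1+ta)\mu$. Define

$$\|\varphi'\|=\sup_{a\in\mathcal A}|\varphi'(Q_\mu;v_a)|,\qquad \|\varphi''\|=\sup_{a\in\mathcal A}\ \limsup_{t\to0+}\frac{|\varphi(Q_\mu+tv_a)-\varphi(Q_\mu)-t\varphi'(Q_\mu;v_a)|}{t^2}.$$

Our additional hypothesis is

(A4) $\mu$ is $(-\gamma)$-concave for some $\gamma\ge2$.

The definition is recalled in Section 2. The case $\gamma=2$ already contains all log-concave measures, degenerate ones included, and all multivariate Student distributions with finite mean. Set

$$c_\gamma=\int_0^1\frac{1-y}{(1+y)^{\gamma+1}}\,dy=\frac{\gamma-2+2^{1-\gamma}}{\gamma(\gamma-1)},\qquad K=K(\gamma)=\frac1{2c_\gamma}.$$

Then $K(2)=2$, $K(3)=12/5$, and $K$ increases strictly to infinity. We prove that (A1)–(A4), together with $\psi(Q_\mu)$ being non-empty and bounded, imply

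$$\|\varphi''\|\le K(\gamma)\,\|\varphi'\|,\tag{1.5}$$

and that $K(\gamma)$ is best possible for every $\gamma\ge2$. The constant $2$ is attained by a uniform distribution. It is therefore optimal for all α-concave classes with $-2\le\alpha\le1$, and it fails as soon as $\alpha<-2$.

The quantity $\|\varphi'\|$ turns out to be the mean absolute deviation of the optimal second-stage cost from its median. So this single statistic bounds the second-order effect of every reweighting, whatever the dimensions and the data $g,C,A,q,W$. We do not assert that the limit $\varphi''$ exists. The bound applies to it whenever it does.

Strong convexity of $Q_\mu$ goes back to Schultz [15]; see [4], [5] for risk-averse models and improved moduli. Dentcheva and Römisch [6] extended the second-order analysis of [7] under a quadratic growth condition. Estimates obtained along these lines contain a modulus that depends on the instance. It may vanish, or be exponentially small in $s$ (Example 2.1). The closest modulus-free result we know is that of Levi, Perakis and Uichanco [12] for the one-dimensional newsvendor problem. For log-concave demand they bound from below the product of the density at the optimal quantile and a mean spread.

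Our main tool is a sharp $L^1$ relative of the Brascamp–Lieb inequality [3]. It is proved by the localization method of [13], [10], in the form due to Fradelizi and Guédon [8]. The idea of controlling the resulting one-dimensional measures through the fluctuation of a convex function appears, for $\|z\|^2$, in Bobkov's isoperimetric bound [1]. We also use classical devices from $L^1$-approximation [14] and sign-change arguments [11].

Section 2 establishes the curvature estimate for $Q_\mu$. Section 3 derives a non-asymptotic form of (1.5) and shows that the constant is optimal.

## 2 Curvature of the Expected Recourse Function

A probability measure $\mu$ is α-concave if

$$\mu(\lambda B_1+(1-\lambda)B_2)\ge\big(\lambda\mu(B_1)^\alpha+(1-\lambda)\mu(B_2)^\alpha\big)^{1/\alpha}$$

for all $\lambda\in(0,1)$ and all compact sets $B_1,B_2$ of positive measure. The limit case $\alpha=0$ is log-concavity. The classes grow as α decreases, and they are closed under conditioning on convex sets. A measure with full-dimensional support is $(-\gamma)$-concave if and only if it has a density $V^{-s-1/\gamma}$ with $V:\mathbb R^s\to(0,\infty]$ convex [2].

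For $f\in L^1(\mu)$ let

$$\rho(f)=\min_{c\in\mathbb R}\int|f-c|\,d\mu=\max_{a\in\mathcal A}\int af\,d\mu.\tag{2.1}$$

The minimum is attained at a median $c$ of $f$. The maximum is attained at $\operatorname{sign}(f-c)$, suitably defined on $\{f=c\}$. Thus $\rho$ is a seminorm dominated by the $L^1$ norm. We abbreviate $\tilde Q_\chi(z)=\tilde Q(z-\chi)$.

The following example shows why $\kappa$ has to be avoided.

**Example 2.1** Let $\mu$ be the standard normal distribution, $s\ge2$, $g=0$, $A=I$, $C=\mathbb R^s$ and

$$\tilde Q(t)=\max\{|t_s|,Y(t)\},\qquad Y(t)=(s-1)^{-1/2}\sum_{i<s}|t_i|.$$

By symmetry $\chi_*=0$. Integrating over $z_s$ first gives

$$\partial_s^2Q_\mu(0)=\sqrt{2/\pi}\int e^{-Y^2/2}\,d\mu .$$

Since $Y\ge\frac12\sqrt{s-1}$ outside a set of exponentially small measure, $\kappa$ is exponentially small in $s$. For $a=\operatorname{sign}z_1$ we have $|\partial_1v_a(0)|=(s-1)^{-1/2}\mu\{|z_s|<Y\}$, so the right-hand side of (1.4) is exponentially large. On the other hand, $\tilde Q$ is 1-Lipschitz, and the Gaussian Poincaré inequality gives $\rho(\tilde Q_0)\le1$. Hence (1.5) will yield $\|\varphi''\|\le2$ for all $s$.

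We measure the curvature of $Q_\mu$ between two points by

$$\Gamma(\chi,\chi')=-Q_\mu'(\chi;\chi'-\chi)-Q_\mu'(\chi';\chi-\chi')\ge0.$$

For differentiable $Q_\mu$ this equals $\langle\nabla Q_\mu(\chi')-\nabla Q_\mu(\chi),\chi'-\chi\rangle$. Strong convexity compares $\Gamma$ with $\|\chi'-\chi\|^2$. The next theorem compares it with the change in the random cost.

**Theorem 2.2** *Assume* (A1)–(A4). *Then for all $\chi,\chi'\in\mathbb R^s$*

$$\rho(\tilde Q_{\chi'}-\tilde Q_\chi)\le\sqrt{2K\rho(\tilde Q_\chi)\,\Gamma(\chi,\chi')}+\frac K2\,\Gamma(\chi,\chi').$$

The proof takes three steps. The first is elementary and is the source of the constant. For $0\le b<1$, $|y|\le1$ and $|\xi|\le1$ put

$$\Phi_\gamma(y)=\int_0^y(y-w)(1+bw)^{-\gamma-1}dw,$$

$$P_\gamma^+(\xi)=\Phi_\gamma(1)-2\Phi_\gamma\Big(\frac{1-\xi}2\Big),\qquad P_\gamma^-(\xi)=\Phi_\gamma(-1)-2\Phi_\gamma\Big(-\frac{1+\xi}2\Big).$$

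**Lemma 2.3** *For $\gamma\ge2$ and $0\le b<1$ there is $\xi\in[-1,1]$ with $P_\gamma^+(\xi)=P_\gamma^-(\xi)\ge c_\gamma$.*

**Proof:** The function $P^+_\gamma$ increases and $P^-_\gamma$ decreases. Their difference is negative at $-1$ and positive at $1$. So they cross, and their common value is at least $\min\{P_\gamma^+(\xi),P_\gamma^-(\xi)\}$ for every $\xi$. It suffices to find one $\xi$ at which both are at least $c_\gamma$. If $b=0$, then $P^\pm_\gamma(0)=1/4\ge c_\gamma$. Let $b>0$.

For $\xi\in[0,1]$ we have

$$P^\pm_\gamma(\xi)=\int_0^1\min\{1-w,\ w\pm\xi\}\,(1\pm bw)^{-\gamma-1}dw.$$

In $P^-_\gamma$ the integrand is non-positive for $w\le\xi$ and non-negative for $w\ge\xi$. For $\gamma\ge\gamma'$ the factor $(1-bw)^{\gamma'-\gamma}$ is non-decreasing and at least one. Therefore

$$P^-_\gamma(\xi)\ge P^-_{\gamma'}(\xi)\qquad\text{if }\gamma\ge\gamma'\text{ and }P^-_{\gamma'}(\xi)\ge0.\tag{2.2}$$

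In $P^+_\gamma$ the substitution $y=bw$ gives

$$P^+_\gamma(\xi)-c_\gamma=\int_0^1D_\xi(y)(1+y)^{-\gamma-1}dy,\tag{2.3}$$

where $D_\xi(y)=b^{-1}\min\{1-y/b,\ y/b+\xi\}-(1-y)$ on $[0,b]$ and $D_\xi(y)=y-1$ on $[b,1]$. This function is concave on $[0,b]$ and negative on $[b,1)$. If (2.3) is non-negative for some $\gamma$, there are thus $y_1<y_2$ such that $D_\xi\ge0$ on $[y_1,y_2]$ and $D_\xi\le0$ elsewhere.

*The case $\gamma=2$.* Here $\Phi_2(y)=y^2/(2+2by)$ and $c_2=1/4$. After clearing denominators, the inequalities $P_2^\pm(\xi)\ge1/4$ become

$$(\xi-b)(2\xi-b)\pm\big(3b-4\xi+2b\xi^2-b^2\xi\big)\le0.$$

The last bracket equals $b$ at $\xi=b/2$ and $b^3-b$ at $\xi=b$. So it has a zero $\xi_0\in[b/2,b]$, and both inequalities hold at $\xi_0$.

*The case $2<\gamma\le3$.* We keep $\xi_0$. By (2.2), $P_\gamma^-(\xi_0)\ge1/4\ge c_\gamma$. Next,

$$\Phi_3(y)=\frac{y^2(3+2by)}{6(1+by)^2},$$

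and $\Phi_3\le\Phi_2$ on $[0,1]$. Hence

$$P_3^+(\xi_0)\ge\Phi_3(1)-\Phi_2(1)+P_2^+(\xi_0)\ge\frac14-\frac b{6(1+b)^2}\ge\frac5{24}=c_3.\tag{2.4}$$

Write $r=(1+y)^{-1}$. Let $\beta_0+\beta_1r$ interpolate $r^{\gamma-2}$ at the two values of $r$ corresponding to $y_1,y_2$. The function $r^{\gamma-2}$ is concave, increasing and non-negative. Therefore $\beta_0,\beta_1\ge0$ and $D_{\xi_0}\cdot(r^{\gamma-2}-\beta_0-\beta_1r)\ge0$. Multiplying by $r^3$ and using (2.3), we get

$$P_\gamma^+(\xi_0)-c_\gamma\ge\beta_0\big(P_2^+(\xi_0)-c_2\big)+\beta_1\big(P_3^+(\xi_0)-c_3\big)\ge0.$$

*The case $\gamma>3$.* We take $\xi=b$. By (2.4) and monotonicity, $P_3^+(b)\ge c_3$. Since $D_b(0)=0$, we may take $y_1=0$, and (2.3) yields

$$P_\gamma^+(b)-c_\gamma\ge(1+y_2)^{3-\gamma}\big(P_3^+(b)-c_3\big)\ge0.$$

Finally, the formula for $\Phi_3$ gives

$$P_3^-(b)=\frac{6-6b-5b^2+4b^3+2b^4}{6(1-b)^2(2+b)^2}=\frac5{24}+\frac{(2-b-\frac32b^2)^2+3b^3+\frac34b^4}{24(1-b)^2(2+b)^2}\ge c_3 .$$

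By (2.2), $P_\gamma^-(b)\ge c_3\ge c_\gamma$. □

**Lemma 2.4** *Let $\gamma\ge2$, and let $\Theta=l^{-(\gamma+1)/\gamma}$ be a probability density on a compact interval $I$, with $l$ affine and positive. Let $G$ be its distribution function and $p=\min\{G,1-G\}$. Then for every convex $h\in C^2(I)$ and every $c\in\mathbb R$*

$$\int_Ih''\,\frac{p^2}\Theta\,d\tau\le2K\int_I|h-c|\,\Theta\,d\tau.$$

**Proof:** After a reflection we may assume that $\Theta$ is non-decreasing. Call $\sigma:I\to[-1,1]$ *admissible* if $\int\sigma\Theta=\int\tau\sigma(\tau)\Theta(\tau)\,d\tau=0$.

Consider the functions that equal $-1$ on an interval $[\tau_1,\tau_2]$ of probability $1/2$ and $+1$ elsewhere. As the interval moves from the left end of $I$ to the right end, $\int\tau\sigma\Theta$ changes sign. So one of these functions, $\sigma_*$, is admissible. Taylor's formula gives

$$\int|h-c|\,\Theta\ge\int\sigma_*h\,\Theta=\int k(t)h''(t)\,dt,\qquad k(t):=\int\sigma_*(\tau)(\tau-t)_+\Theta(\tau)\,d\tau .$$

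It remains to prove $k(t)\ge c_\gamma p(t)^2/\Theta(t)$ for each interior point $t$ of $I$.

Let $\ell$ be the affine function interpolating $(\tau-t)_+$ at $\tau_1$ and $\tau_2$. By convexity, $\sigma_*(\tau)\big((\tau-t)_+-\ell(\tau)\big)\ge0$. Hence, for every admissible $\sigma$,

$$k(t)=\int|(\tau-t)_+-\ell(\tau)|\,\Theta(\tau)\,d\tau\ge\int\sigma(\tau)(\tau-t)_+\Theta(\tau)\,d\tau.\tag{2.5}$$

Write $p=p(t)$ and $Z(w)=G^{-1}(G(t)+pw)$ for $|w|\le1$. Since $Z'=p/\Theta(Z)$, the function $\Theta(Z)^{1/(\gamma+1)}=l(Z)^{-1/\gamma}$ has the constant derivative $-pl'/\gamma\ge0$. It is positive on $[-1,1]$, so there is $b\in[0,1)$ with

$$\Theta(Z(w))=\Theta(t)(1+bw)^{\gamma+1},\qquad Z(w)-t=\frac p{\Theta(t)}\,\Phi_\gamma'(w).$$

Take $\xi$ from Lemma 2.3. Put $\sigma(Z(w))=-1$ for $-\frac{1+\xi}2\le w\le\frac{1-\xi}2$ and $\sigma(Z(w))=1$ for the other $w\in[-1,1]$. Put $\sigma=0$ outside $Z([-1,1])$. As $\Theta\,d\tau=p\,dw$, we obtain $\int\sigma\Theta=0$ and

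$$\int\sigma(\tau)(\tau-t)_+\Theta\,d\tau=\frac{p^2}{\Theta(t)}P_\gamma^+(\xi),\qquad\int\sigma(\tau)(t-\tau)_+\Theta\,d\tau=\frac{p^2}{\Theta(t)}P_\gamma^-(\xi).$$

These two numbers agree, so $\sigma$ is admissible. Now (2.5) and Lemma 2.3 give the required bound. □

To pass to higher dimensions we use the following consequence of [8, Theorems 1 and 2]; see also [9, Theorem 3.1].

> Let $B\subset\mathbb R^s$ be compact and convex, and let $a,\Lambda$ be continuous on $B$. Suppose that some $(-\gamma)$-concave probability measure $\nu$ on $B$ satisfies $\int a\,d\nu\ge0$. Then the maximum of $\int\Lambda\,d\nu$ over all such $\nu$ is attained at a Dirac measure, or at a measure on a segment with density $l^{-(\gamma+1)/\gamma}$, where $l\ge0$ is affine.

Integrability of this density forces $l>0$ on the closed segment.

**Proposition 2.5** *Assume* (A3) *and* (A4). *Let $h\in C^2(\mathbb R^s)$ be convex and Lipschitz, let $f\in C^1(\mathbb R^s)$ be bounded, and let $\omega\ge0$ be bounded and continuous. Suppose that*

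$$\langle\nabla f(z),e\rangle^2\le\omega(z)\,\langle\nabla^2h(z)e,e\rangle\qquad\text{for all }z,e\in\mathbb R^s.\tag{2.6}$$

*Then $\rho(f)^2\le2K\,\rho(h)\int\omega\,d\mu$.*

**Proof:** Suppose first that $\mu$ is supported in a closed ball $B$. Let $c$ be a median of $h$, let $\beta>0$, and put

$$H=\beta K|h-c|+\frac\omega{2\beta}.$$

It suffices to show $\rho(f)\le\int H\,d\mu$ and to minimize over $\beta$.

Continuous functions are $L^1(\mu)$-dense in $\mathcal A$. Indeed, one approximates by continuous $a_j$ with $|a_j|\le1$ and passes to $(a_j-\bar a_j)/(1+|\bar a_j|)$, where $\bar a_j=\int a_j\,d\mu$. So fix a continuous $a\in\mathcal A$, and put $f_0=\max_Bf$ and $\Lambda=a\,(f-f_0)-H$. By (2.1) we have to show $\int\Lambda\,d\mu\le0$. By localization, it is enough to show $\int\Lambda\,d\nu\le0$ for the two types of measures $\nu$ described above.

If $\nu=\delta_z$, then $a(z)\ge0$, and hence $\Lambda(z)\le0$.

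Otherwise $\nu$ lives on a segment $\{z_0+\tau e:\tau\in I\}$ and has a density $\Theta$ as in Lemma 2.4. Regard $f,h,\omega$ as functions of $\tau$, and let $f_1$ be the value of $f$ at the median of $\Theta$. Since $f_1\le f_0$ and $\int a\,d\nu\ge0$, Fubini's theorem gives

$$\int a(f-f_0)\,d\nu\le\int a(f-f_1)\,d\nu\le\int|f-f_1|\,d\nu\le\int_I|f'|\,p\,d\tau .$$

By (2.6),

$$|f'|\,p\le\frac{\omega\Theta}{2\beta}+\frac\beta2\,h''\frac{p^2}\Theta .$$

Lemma 2.4 now yields $\int_I|f'|\,p\,d\tau\le\int H\,d\nu$, as required.

For general $\mu$, let $\mu_j$ be $\mu$ conditioned on the ball $B_j$ of radius $j$ about the origin, and let $\rho_j$ be the corresponding seminorm. Then

$$\rho_j(h)\le\frac{\rho(h)}{\mu(B_j)},\qquad\rho(f)\le\rho_j(f)+2\sup|f|\,(1-\mu(B_j)),\qquad\int\omega\,d\mu_j\to\int\omega\,d\mu .$$

The assertion follows as $j\to\infty$. □

**Proof of Theorem 2.2:** Let $h$ be the convolution of $\tilde Q$ with a smooth probability density supported in the ball of radius $\varepsilon$. Then $h$ is convex with bounded first and second derivatives, and $h\to\tilde Q$ uniformly as $\varepsilon\to0$. Put

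$$u=\chi'-\chi,\qquad h_\tau(z)=h(z-\chi-\tau u),\qquad F_\varepsilon(\tau)=\int h_\tau\,d\mu .$$

The functions $f=\partial_\tau h_\tau$ and $\omega=\langle\nabla^2h_\tau u,u\rangle$ satisfy (2.6) with $h_\tau$ in place of $h$, by the Cauchy–Schwarz inequality for the Hessian. Thus

$$\rho(\partial_\tau h_\tau)^2\le2K\rho(h_\tau)F_\varepsilon''(\tau).$$

Fix $\delta\in(0,1/2)$ and set $N(\tau)=\int_\delta^\tau\rho(\partial_{\tau'}h_{\tau'})\,d\tau'$ for $\tau\ge\delta$. Then $\rho(h_\tau-h_\delta)\le N(\tau)$, and so $\rho(h_\tau)\le\rho(h_\delta)+N(\tau)$. For every $\eta>0$ it follows that

$$\frac d{d\tau}\sqrt{\eta+\rho(h_\delta)+N(\tau)}\le\sqrt{KF_\varepsilon''(\tau)/2}.$$

Integrate over $[\delta,1-\delta]$, apply the Cauchy–Schwarz inequality, let $\eta\to0$ and square. With $S=F_\varepsilon'(1-\delta)-F_\varepsilon'(\delta)$ this gives

$$\rho(h_{1-\delta}-h_\delta)\le N(1-\delta)\le\sqrt{2K\rho(h_\delta)S}+\frac K2S .$$

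The convex functions $F_\varepsilon$ converge uniformly to $F(\tau)=Q_\mu(\chi+\tau u)$. Hence

$$\limsup_{\varepsilon\to0}S\le F'(1-)-F'(0+)=\Gamma(\chi,\chi').$$

Let $\varepsilon\to0$ and then $\delta\to0$. □

Taking $\chi'=\chi+\tau u$, dividing by $\tau$ and letting $\tau\to0+$, we obtain an explicit bound on the Hessian.

**Conclusion 2.6** *Assume* (A1)–(A4), *and suppose that $\mu$ has a density and $Q_\mu$ is twice differentiable at $\chi$. Let $\pi(z)=\nabla\tilde Q(z-\chi)$ be the almost surely unique dual second-stage solution. Then for all $u\in\mathbb R^s$*

$$\rho(\langle\pi,u\rangle)^2\le2K\rho(\tilde Q_\chi)\,\langle\nabla^2Q_\mu(\chi)u,u\rangle.$$

Thus $Q_\mu$ can be nearly flat only in directions in which the dual solution is nearly deterministic.

## 3 Second-Order Estimates for Marginal Values

For $a\in\mathcal A$ and $|t|<1$ write

$$\varphi_a(t)=\varphi(Q_\mu+tv_a),\qquad\psi_a(t)=\psi(Q_\mu+tv_a).$$

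**Theorem 3.1** *Assume* (A1)–(A4), *and suppose that $\psi(Q_\mu)$ is non-empty and bounded. Then $\rho_*:=\rho(\tilde Q_{Ax})$ has the same value for all $x\in\psi(Q_\mu)$, and the following holds for every $a\in\mathcal A$.*

(i) *For $|t|<1$ the set $\psi_a(t)$ is non-empty, $\varphi_a$ is differentiable at $t$, and $\varphi_a'(t)=v_a(Ax)$ for all $x\in\psi_a(t)$.*

(ii) *The derivative $\varphi_a'$ is locally Lipschitz on $(-1,1)$, and almost everywhere*

$$0\le-\varphi_a''(t)\le\frac{2K\rho_*}{(1-|t|)^{2K+1}}.$$

(iii) *For $0\le t<1$ and $x\in\psi_a(t)$, the two non-negative numbers*

$$\varphi_a(0)+t\varphi_a'(0)-\varphi_a(t)\qquad\text{and}\qquad g(x)+Q_\mu(Ax)-\varphi(Q_\mu)$$

*are at most $K\rho_*\,t^2(1-t)^{-2K-1}$.*

**Proof:** Since $\tilde Q$ is Lipschitz, (A3) shows that

$$|v_a(\chi)|\le\rho(\tilde Q_\chi)\le\int|\tilde Q(z-\chi)-\tilde Q(-\chi)|\,\mu(dz)$$

is bounded uniformly in $\chi$. The objective of (1.1) is convex with a non-empty bounded solution set, so its level sets in $C$ are compact. The same is then true of the perturbed objectives. Hence $\psi_a(t)\ne\emptyset$.

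Let $x\in\psi_a(t)$ and $x'\in\psi_a(t')$. Put

$$\chi=Ax,\qquad\chi'=Ax',\qquad\bar t=\max\{|t|,|t'|\},\qquad d=\rho(\tilde Q_{\chi'}-\tilde Q_\chi).$$

For $\tau\in[0,1]$, let $F(\tau)=Q_\mu(\chi+\tau(\chi'-\chi))$. Let $J_t(\tau)$ be the objective with parameter $t$, evaluated at $x+\tau(x'-x)$.

Because $1+ta\ge1-\bar t$, the function $J_t-(1-\bar t)F$ is convex. Optimality of $x$ gives $J_t'(0+)\ge0$. Consequently

$$J_t(1)-J_t(0)\ge(1-\bar t)\big(F(1)-F(0)-F'(0+)\big).$$

In the same way, optimality of $x'$ gives

$$J_{t'}(0)-J_{t'}(1)\ge(1-\bar t)\big(F(0)-F(1)+F'(1-)\big).$$

Adding these inequalities and using (2.1), we find

$$(1-\bar t)\,\Gamma(\chi,\chi')\le(t'-t)\big(v_a(\chi)-v_a(\chi')\big)\le|t'-t|\,d .$$

Set $\lambda=K|t'-t|/(2-2\bar t)$, so that $\frac K2\Gamma(\chi,\chi')\le\lambda d$. Theorem 2.2 now gives $d\le2\sqrt{\lambda d\,\rho(\tilde Q_\chi)}+\lambda d$. Therefore

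$$d\le\frac{4\lambda}{(1-\lambda)^2}\,\rho(\tilde Q_\chi)\qquad\text{whenever }\lambda<1.\tag{3.1}$$

Both $|\rho(\tilde Q_{\chi'})-\rho(\tilde Q_\chi)|$ and $|v_a(\chi')-v_a(\chi)|$ are at most $d$. Taking $t'=t$ in (3.1) shows that

$$M(t):=\rho(\tilde Q_{Ax}),\qquad U(t):=v_a(Ax)$$

do not depend on the choice of $x\in\psi_a(t)$. In particular $\rho_*=M(0)$ is well defined.

As $M$ is bounded, (3.1) also shows that $M$ and $U$ are locally Lipschitz on $(-1,1)$. Letting $t'\to t$, we get

$$\max\{|M'(t)|,|U'(t)|\}\le\frac{2K}{1-|t|}\,M(t)\qquad\text{almost everywhere.}$$

Gronwall's lemma yields $M(t)\le\rho_*(1-|t|)^{-2K}$.

The function $\varphi_a$ is an infimum of affine functions, hence concave, and $U(t)$ is a supergradient at $t$. Since $U$ is continuous, $\varphi_a'=U$. This proves (i) and (ii).

By (i), the second number in (iii) equals $\varphi_a(t)-t\varphi_a'(t)-\varphi_a(0)$. So the two numbers are

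$$-\int_0^t(t-\tau)\varphi_a''(\tau)\,d\tau\qquad\text{and}\qquad-\int_0^t\tau\,\varphi_a''(\tau)\,d\tau,$$

and (iii) follows from (ii). □

Part (i) and (2.1) identify $\rho_*$ with $\|\varphi'\|$. Dividing the first estimate in (iii) by $t^2$ gives the announced inequality.

**Conclusion 3.2** *Under the hypotheses of Theorem 3.1,*

$$\|\varphi'\|=\rho_*\qquad\text{and}\qquad\|\varphi''\|\le K(\gamma)\,\|\varphi'\|.$$

The next two examples show that the constant cannot be reduced. In both, $m=s=1$, $A=1$, $C=\mathbb R$, $W=(1,-1)$ and $a=\operatorname{sign}z$. They embed in any dimension by adding deterministic coordinates that carry no cost.

**Example 3.3** Let $\mu$ be uniform on $[-1,1]$, $g=0$ and $\tilde Q(t)=|t|$. This measure is α-concave for every $\alpha\le1$. For $0\le\chi\le1$,

$$Q_\mu(\chi)=\frac{1+\chi^2}2,\qquad v_a(\chi)=\frac{\chi^2}2-\chi .$$

For $0\le t<1$ the minimizer is $t/(1+t)$, and

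$$\varphi_a(t)=\frac12-\frac{t^2}{2(1+t)}.$$

Hence $\varphi''(Q_\mu;v_a)=-1/2$, while $\rho_*=\int\big||z|-\tfrac12\big|\,d\mu=1/4$. Thus $\|\varphi''\|=2\|\varphi'\|$.

**Example 3.4** Let $\gamma>2$ and $0<b<1$. Let $\mu$ be the distribution of $\Phi_\gamma'(w)$, with $w$ uniform on $[-1,1]$. On its supporting interval it has the density $\frac12(1-\gamma bz)^{-(\gamma+1)/\gamma}$, so it is $(-\gamma)$-concave.

Take $g(x)=x/2$ and $\tilde Q(t)=t_+$. The solution is the median of $(1+ta)\mu$, namely $x_t=\Phi_\gamma'(t/(1+t))$ for $t\ge0$. Since $x_t=t+O(t^2)$,

$$\varphi_a'(t)=\int(z-x_t)_+\,d\mu=\varphi_a'(0)-\frac t2+O(t^2).$$

Therefore $\varphi''(Q_\mu;v_a)=-1/4$. Zero is a median of $z_+$, so $\rho_*=\int z_+\,d\mu=\Phi_\gamma(1)/2$. It follows that

$$\frac{\|\varphi''\|}{\|\varphi'\|}\ge\frac1{2\Phi_\gamma(1)}\longrightarrow\frac1{2c_\gamma}=K(\gamma)\qquad\text{as }b\to1.$$

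**Remark 3.5** Neither a hypothesis on $\mu$ nor a restriction on the directions can simply be dropped.

For the first point, replace the uniform density in Example 3.3 by the density $4|z|$ on $[-\frac12,\frac12]$ from [7, Example 2.1]. The minimizer becomes $x_t=\frac12\sqrt{t/(1+t)}$, and $\varphi_a'(t)=-x_t+\frac43x_t^3$. Hence $\|\varphi''\|=\infty$.

For the second, let $\mu$ be uniform on $[0,1]$, $\tilde Q(t)=t_+$ and $g(x)=\eta x$ with $0<\eta<1$. Then $|\varphi'(Q_\mu;Q_\nu-Q_\mu)|\le\eta$ for every probability measure $\nu$ on $[0,1]$. In the direction $Q_{\delta_1}-Q_\mu$, however, the minimizer is $1-(\eta-t)/(1-t)$ for small $t$, and $\varphi''=-(1-\eta)^2/2$. Letting $\eta\to0$ shows that (1.5) has no analogue for arbitrary contaminations.

**Remark 3.6** The proofs of Theorems 2.2 and 3.1 use only that $\tilde Q$ is convex and Lipschitz, and they use (A4) only through Proposition 2.5. Suppose that $\lambda_1\mu_0\le\mu\le\lambda_2\mu_0$, where $0<\lambda_1\le\lambda_2$ and $\mu_0$ satisfies (A3) and (A4). Comparing each of the three integrals in Proposition 2.5 shows that it holds for $\mu$ with $K(\lambda_2/\lambda_1)^2$ in place of $K$. Both theorems then hold with that constant. This covers every density that is supported on a convex body and bounded there above and away from zero.

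We close with an application to risk aversion. By (2.1),

$$R_\varepsilon(x)=g(x)+Q_\mu(Ax)+\varepsilon\rho(\tilde Q_{Ax})$$

is the worst expected cost of $x$ over all probability measures $\nu$ with $|d\nu/d\mu-1|\le\varepsilon$. It is also a mean–deviation objective. Risk-neutral solutions solve this problem up to an error of second order.

**Corollary 3.7** *Under the hypotheses of Theorem 3.1, every $x_*\in\psi(Q_\mu)$ and every $0\le\varepsilon<1$ satisfy*

$$R_\varepsilon(x_*)-\inf_{x\in C}R_\varepsilon(x)\le\frac{K\rho_*\,\varepsilon^2}{(1-\varepsilon)^{2K+1}}.$$

**Proof:** Choose $a\in\mathcal A$ with $v_a(Ax_*)=\rho_*$. Then $R_\varepsilon(x_*)=\varphi_a(0)+\varepsilon\varphi_a'(0)$, and $R_\varepsilon\ge\varphi_a(\varepsilon)$ on $C$. Apply Theorem 3.1(iii). □
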